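# On the Optimality Guarantee for Piecewise Linear Approximations of Gaussian Mixture Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Mehrotra and Subramanyam approximate a linear chance constraint with Gaussian mixture coefficients by two mixed-binary quadratic programs. They prove that $O(\sqrt{\ln(1/\tau)/\tau})$ breakpoints give accuracy $\tau$ and that, under a constraint qualification, both programs meet any prescribed optimality tolerance for a suitable $\tau$. We give a short, self-contained proof of this theorem. The breakpoints are explicit normal quantiles, and $3\sqrt{2/\tau}+1$ of them suffice, which is the optimal order. The proof needs no differentiability analysis at the origin and no stability theorem for nonlinear programs. Two of the four original assumptions are dropped, and the constraint qualification is required at only one optimal solution.

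**Key words:** chance constraint, Gaussian mixture model, piecewise linear (PWL) approximation, breakpoints, optimal value function.

## 1. Introduction

A chance constraint asks that a random inequality hold with at least a given probability [3]. We consider the problem

$$
Z^\star(\theta):=\min_{\mathbf x\in\mathcal X}\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad p(\mathbf x):=\mathbb P[\boldsymbol\xi^\top\mathbf x\le b]\ge\theta, \tag{1}
$$

where $\theta\in(0,1)$, $b\in\mathbb R$, and the polyhedron $\mathcal X=\{\mathbf x\in\mathbb R^n\mid \mathbf H\mathbf x=\mathbf h,\ \mathbf A\mathbf x\ge\mathbf d\}$ is compact. The law of $\boldsymbol\xi$ is the mixture $\sum_{k=1}^K w_k\,\mathcal N(\boldsymbol\mu_k,\boldsymbol\Sigma_k)$, with nonnegative weights that sum to one.

**Assumption 1.** Every $\boldsymbol\Sigma_k$ is positive definite.

Thus $\sigma_k(\mathbf x):=\sqrt{\mathbf x^\top\boldsymbol\Sigma_k\mathbf x}$ is a norm. Writing $\Phi$ for the standard normal distribution function, we have

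$$
p(\mathbf x)=\sum_{k=1}^K w_kp_k(\mathbf x),\qquad
p_k(\mathbf x):=\begin{cases}\Phi\!\left(\dfrac{b-\boldsymbol\mu_k^\top\mathbf x}{\sigma_k(\mathbf x)}\right),&\mathbf x\ne\mathbf 0,\\[6pt] \mathbb 1[b\ge0],&\mathbf x=\mathbf 0.\end{cases} \tag{2}
$$

For any level $\theta'$, let $P(\theta'):=\{\mathbf x\in\mathcal X\mid p(\mathbf x)\ge\theta'\}$. With the convention that $Z^\star(\theta')=+\infty$ when this set is empty, the function $Z^\star$ is nondecreasing.

Dey, Mehrotra and Subramanyam [6] replace $\Phi$ by piecewise linear upper and lower bounds. This gives an outer model, PWL-O, and an inner model, PWL-I. Their main result [6, Theorem 2] states that, under regularity assumptions, every tolerance $\hat\tau>0$ admits a $\tau\in(0,\hat\tau]$ for which both models, built on $O(\sqrt{\ln(1/\tau)/\tau})$ breakpoints, solve (1) to within $\hat\tau$ in probability and in objective value.

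### 1.1. Contributions

The proof in [6] counts breakpoints by combining Taylor estimates with the analysis of a recursive placement algorithm. It then treats continuity and continuous differentiability of $p_k$ at the origin, using two-sided Gaussian tail bounds and a power series estimate. Finally, it verifies uniform compactness and applies Gordan's theorem and a stability theorem of Gauvin and Tolle [11].

We replace these steps by three observations.

1. *The breakpoints can be written down.* We space them evenly in the square root of the tail probability. One inequality then bounds the error between any two consecutive breakpoints, and the tails are small by construction.
2. *The origin needs no differentiability analysis.* Since $p(\mathbf 0)\in\{0,1\}$, the chance constraint is never active there.
3. *Stability can be checked directly.* Compactness controls a decrease of $\theta$, and one strictly feasible point controls an increase.

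The only tools are calculus, linear algebra, compactness and Fatou's lemma. We take the two models from [6], but use none of its results. Theorem 2 below contains [6, Theorem 2], with weaker hypotheses and without the logarithmic factor.

### 1.2. Notation

Boldface letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. We write $\phi=\Phi'$ and $[K]=\{1,\dots,K\}$. Recall that $\Phi$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$.

## 2. Related Literature

Hu, Sun and Zhu [12] treat Gaussian mixture chance constraints by gradient and branch-and-bound methods. Fathabad et al. [9] derive conic approximations from a piecewise linear bound on $\Phi$ when the covariance matrices are proportional.

On a bounded interval, the order $\tau^{-1/2}$ for piecewise linear approximation is classical. See [2, 14] for convex functions and [10] for smooth ones. Our Lemma 1 uses the basic estimate of [2, 14], which bounds the error on an interval by its length times the change in slope. On the whole line, the same order is known for log-concave densities in total variation [7]. Interpolation of a distribution function at equally spaced quantiles is used in statistics [1]. The monotonicity of $\phi/\Phi$, on which our spacing relies, is a standard consequence of log-concavity [8, Lemma A.2].

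The semicontinuity and strict feasibility arguments in Lemmas 2(i) and 3 are also standard. They follow the convergence analysis of Pagnoncelli, Ahmed and Shapiro [13], who assume that some optimal solution is a limit of strictly feasible points. The same condition appears in [4, Theorem 4.2].

The closest work is [6], to which the models and the optimality theorem are due. Dey and Mehrotra [5] carry these approximations over to a distributionally robust setting and state the breakpoint bound with the same logarithmic factor. Our contribution is the explicit quantile array with its short error analysis, and the reduction of the theorem of [6] to the elementary arguments above.

## 3. Mixed-Integer Optimization Formulations

Both models of [6] have the form

$$
\begin{aligned}
\min\ \ &\mathbf c^\top\mathbf x\\
\text{s.t.}\ \ &\mathbf x\in\mathcal X,\qquad \textstyle\sum_{k=1}^K w_k\zeta_k\ge\theta,\\
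&(z_k,\zeta_k)\in S,\qquad b-\boldsymbol\mu_k^\top\mathbf x\ge z_k\lambda_k,\qquad \lambda_k=\sigma_k(\mathbf x),\qquad k\in[K],
\end{aligned} \tag{3}
$$

where the planar set $S$ approximates the region under the graph of $\Phi$. We first translate the bilinear constraint into a statement about probabilities.

**Proposition 1.** *For all $\mathbf x\in\mathbb R^n$, $z\in\mathbb R$ and $k\in[K]$,*

$$
b-\boldsymbol\mu_k^\top\mathbf x\ge z\,\sigma_k(\mathbf x)\iff \Phi(z)\le p_k(\mathbf x).
$$

*Proof.* For $\mathbf x\neq\mathbf 0$, use (2) and the strict monotonicity of $\Phi$. For $\mathbf x=\mathbf 0$, both sides say that $b\ge0$, because $0<\Phi(z)<1$. ∎

The optimality proof will use only the following properties of $S$.

**Definition 1.** A compact set $S\subseteq\mathbb R\times[0,1]$ is *$\tau$-accurate* if

- (a) $\zeta\le\Phi(z)+\tau$ for every $(z,\zeta)\in S$;
- (b) for every $q\in[\tau,1]$ there is a $z$ with $\Phi(z)\le q$ and $(z,q-\tau)\in S$.

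### 3.1. Piecewise Linear Outer and Inner Approximations

Fix integers $L,R\ge1$, an array of breakpoints $\check z_i$, and finite bounds $\underline z,\bar z$ with

$$
\underline z\le\check z_{-L}<\dots<\check z_0=0<\dots<\check z_R\le\bar z .
$$

A *cell* is a closed interval between consecutive breakpoints. Let $T_i$ be the tangent to $\Phi$ at $\check z_i$. Let $\Lambda$ equal the secant of $\Phi$ on each cell, and extend it continuously by constants beyond the extreme breakpoints. The approximations of [6] are

$$
\overline\Phi(z):=\begin{cases}\Lambda(z),&z\le0,\\ \min\{1,T_0(z),\dots,T_R(z)\},&z\ge0,\end{cases}
\qquad
\underline\Phi(z):=\begin{cases}\max\{0,T_{-L}(z),\dots,T_0(z)\},&z\le0,\\ \Lambda(z),&z\ge0.\end{cases}
$$

By monotonicity, convexity and concavity, $0\le\underline\Phi\le\Phi\le\overline\Phi\le1$.

Let $S^{\rm O}$ be the set of pairs $(z,\zeta)\in[\underline z,\bar z]\times[0,1]$ with $\zeta\le\overline\Phi(z)$. Let $S^{\rm I}$ be the set of pairs in the same rectangle that satisfy one of the following:

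- $z\ge0$ and $\zeta\le\Lambda(z)$;
- $\check z_{-i-1}\le z\le0$ and $\zeta\le T_{-i}(z)$, for some $0\le i<L$;
- $z\le\check z_{-L}$ and $\zeta\le T_{-L}(z)$.

Both sets are compact, and $\zeta\le\underline\Phi(z)$ on $S^{\rm I}$. In [6] they are described with binary variables.

**Proposition 2.** *After their auxiliary variables are eliminated, PWL-O and PWL-I are problem (3) with $S=S^{\rm O}$ and $S=S^{\rm I}$, respectively.*

*Proof.* See Appendix A.

One criterion gives the accuracy of both models. For a cell $[u,v]$, put

$$
\Delta(u,v):=(v-u)\,|\phi(v)-\phi(u)|.
$$

**Lemma 1.** *Suppose that $\Phi(\check z_{-L})\le\tau$, that $1-\Phi(\check z_R)\le\tau$, and that $\Delta(u,v)\le\tau$ for every cell. Then*

$$
\Phi-\tau\le\underline\Phi\le\Phi\le\overline\Phi\le\Phi+\tau\quad\text{on }\mathbb R, \tag{4}
$$

*and $S^{\rm O}$ and $S^{\rm I}$ are $\tau$-accurate.*

*Proof.* See Appendix A.

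### 3.2. Breakpoint Selection and Number of Pieces

A uniform array already gives the count of [6]. Since $|\phi'|\le1$ and $\Phi(-s)\le e^{-s^2/2}$ for $s\ge0$, Lemma 1 applies to the multiples of $\sqrt\tau$, taken until they pass $\pm\sqrt{2\ln(1/\tau)}$. Quantiles remove the logarithm.

**Theorem 1.** *Let $\tau\in(0,1)$, $N=\lceil 3/\sqrt{2\tau}\,\rceil$ and $L=R=N-1$. The array*

$$
\check z_{-i}=-\check z_i=\Phi^{-1}\!\left(\frac{(N-i)^2}{2N^2}\right),\qquad i=0,\dots,N-1, \tag{5}
$$

*has $2N-1\le3\sqrt{2/\tau}+1$ breakpoints. For this array (4) holds, and $S^{\rm O}$ and $S^{\rm I}$ are $\tau$-accurate.*

*Proof.* See Appendix A.

**Remark.** The order $\tau^{-1/2}$ is optimal, by the usual argument. On $[1,2]$ we have $|\Phi''|\ge\kappa:=2\phi(2)$. If an affine function is within $\tau$ of $\Phi$ on a subinterval of length $\ell$, the second difference at its ends and midpoint gives $\kappa\ell^2/4\le4\tau$. Hence at least $\frac14\sqrt{\kappa/\tau}$ pieces are needed.

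### 3.3. Optimality Guarantees for a Prescribed Tolerance

We need one further assumption.

**Assumption 2.** Problem (1) has an optimal solution $\mathbf x^*$ that satisfies the linear independence constraint qualification. That is, the rows of $\mathbf H$, the rows of $\mathbf A$ active at $\mathbf x^*$ and, if $p(\mathbf x^*)=\theta$, the vector $\nabla p(\mathbf x^*)$ are linearly independent.

The gradient exists whenever it is called for. Indeed, $p(\mathbf x^*)=\theta\notin\{0,1\}$ forces $\mathbf x^*\ne\mathbf 0$, and (2) shows that $p$ is smooth away from the origin.

**Remark.** In [6] this qualification is imposed at every optimal solution. It is also assumed there that $P(\theta')\neq\emptyset$ for $\theta'$ near $\theta$, and that $P(\theta)$ avoids a neighborhood of the origin when $b=0$. We do not need these two assumptions.

**Lemma 2.** *Under Assumption 1:*

*(i) $p$ is upper semicontinuous, so every $P(\theta')$ is compact.*

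*(ii) There is an $\eta>0$ such that $p_k(\mathbf x)\ge\eta$ for all $\mathbf x\in P(\theta)$ and $k\in[K]$.*

*Proof.* (i) For each value of $\boldsymbol\xi$, the function $\mathbf x\mapsto\mathbb 1[\boldsymbol\xi^\top\mathbf x>b]$ is the indicator of an open set, so it is lower semicontinuous. By Fatou's lemma, so is its expectation $1-p$.

(ii) There is a $C\ge0$ with $b\ge-C\|\mathbf x\|$ on $P(\theta)$. This is trivial if $b\ge0$. If $b<0$, it holds because the compact set $P(\theta)$ does not contain the origin. Each $\sigma_k$ is a norm, so for some $M$ and all $k$,

$$
b-\boldsymbol\mu_k^\top\mathbf x\ge-(C+\|\boldsymbol\mu_k\|)\,\|\mathbf x\|\ge-M\sigma_k(\mathbf x)\qquad\text{on }P(\theta).
$$

By Proposition 1 we may take $\eta=\Phi(-M)$. ∎

**Lemma 3.** *Under Assumptions 1 and 2, $Z^\star$ is finite near $\theta$ and continuous at $\theta$.*

*Proof.* Fix $\varepsilon>0$. Since $Z^\star$ is nondecreasing, it suffices to show that for small $\tau>0$,

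$$
Z^\star(\theta-\tau)\ge Z^\star(\theta)-\varepsilon\qquad\text{and}\qquad Z^\star(\theta+\tau)\le Z^\star(\theta)+\varepsilon .
$$

On the compact set $\{\mathbf x\in\mathcal X\mid\mathbf c^\top\mathbf x\le Z^\star(\theta)-\varepsilon\}$ we have $p<\theta$. If this set is nonempty, $p$ attains its maximum on it by Lemma 2(i). The set is therefore disjoint from $P(\theta-\tau)$ for small $\tau$, which gives the first inequality.

For the second, it suffices to find one $\mathbf y\in\mathcal X$ with $p(\mathbf y)>\theta$ and $\mathbf c^\top\mathbf y\le Z^\star(\theta)+\varepsilon$. If $p(\mathbf x^*)>\theta$, take $\mathbf y=\mathbf x^*$. Otherwise, linear independence gives a vector $\mathbf r$ that is orthogonal to the rows of $\mathbf H$ and to the active rows of $\mathbf A$, and has $\nabla p(\mathbf x^*)^\top\mathbf r=1$. For small $s>0$, the point $\mathbf y=\mathbf x^*+s\mathbf r$ lies in $\mathcal X$, satisfies the cost bound, and has $p(\mathbf y)=\theta+s+o(s)>\theta$. ∎

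**Definition 2** ([6]). A point $\hat{\mathbf x}\in\mathcal X$ is *$\hat\tau$-optimal* if $p(\hat{\mathbf x})\ge\theta-\hat\tau$ and $|\mathbf c^\top\hat{\mathbf x}-Z^\star(\theta)|\le\hat\tau$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\hat\tau>0$. For every sufficiently small $\tau\in(0,\hat\tau]$, the models PWL-O and PWL-I built on the $O(\tau^{-1/2})$ breakpoints (5) have optimal solutions. Any such solutions $\mathbf x^{\rm OA}$ and $\mathbf x^{\rm IA}$ are $\hat\tau$-optimal, and*

$$
|\mathbf c^\top\mathbf x^{\rm IA}-\mathbf c^\top\mathbf x^{\rm OA}|\le Z^\star(\theta+\tau)-Z^\star(\theta-\tau)\le\hat\tau .
$$

*The same holds for any other breakpoints that make $S^{\rm O}$ and $S^{\rm I}$ $\tau$-accurate.*

*Proof.* By Lemma 3, every sufficiently small $\tau<\min\{\hat\tau,\eta\}$ satisfies

$$
P(\theta+\tau)\ne\emptyset\qquad\text{and}\qquad Z^\star(\theta+\tau)-Z^\star(\theta-\tau)\le\hat\tau .
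$$

Let $S$ be any $\tau$-accurate set. By Theorem 1, this covers both models built on (5). Let $F$ be the set of vectors $\mathbf x$ that extend to a feasible point of (3). By Proposition 1, a point $\mathbf x\in\mathcal X$ lies in $F$ exactly when there are pairs $(z_k,\zeta_k)\in S$ with $\Phi(z_k)\le p_k(\mathbf x)$ and $\sum_kw_k\zeta_k\ge\theta$.

If $\mathbf x\in F$, Definition 1(a) gives $\zeta_k\le p_k(\mathbf x)+\tau$, and so $\theta\le p(\mathbf x)+\tau$. If $\mathbf x\in P(\theta+\tau)$, then $p_k(\mathbf x)\ge\eta>\tau$ by Lemma 2(ii). Definition 1(b) then provides pairs with $\Phi(z_k)\le p_k(\mathbf x)$ and $\zeta_k=p_k(\mathbf x)-\tau$, for which $\sum_kw_k\zeta_k=p(\mathbf x)-\tau\ge\theta$. Hence

$$
P(\theta+\tau)\subseteq F\subseteq P(\theta-\tau). \tag{6}
$$

In particular, (3) is feasible. Its feasible set is compact, because $\mathcal X$ and $S$ are compact and the $\sigma_k$ are continuous, so an optimal solution exists. By (6), every optimal $\hat{\mathbf x}$ satisfies $p(\hat{\mathbf x})\ge\theta-\tau\ge\theta-\hat\tau$ and

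$$
Z^\star(\theta-\tau)\le\mathbf c^\top\hat{\mathbf x}\le Z^\star(\theta+\tau).
$$

Thus $\mathbf c^\top\mathbf x^{\rm OA}$, $\mathbf c^\top\mathbf x^{\rm IA}$ and $Z^\star(\theta)$ all lie in the interval $[Z^\star(\theta-\tau),Z^\star(\theta+\tau)]$, whose length is at most $\hat\tau$. ∎

**Remark.** The last sentence of Theorem 2 covers the arrays used in [6]. They satisfy the tail conditions of Lemma 1. A cell of length $\ell$, on which $\max|\Phi''|=\kappa$, has $\kappa\ell^2/2\le\tau$ where the model uses tangents and $\kappa\ell^2/8\le\tau$ where it uses secants. These two expressions are the standard Taylor and interpolation error bounds. Each model's lines on a cell are therefore within $\tau$ of $\Phi$, which is all that the proof of Lemma 1 takes from the condition on $\Delta$.

## 4. Conclusion

The optimality guarantee of [6] follows from the inclusions (6) and the continuity of $Z^\star$ at the single level $\theta$. Both have short direct proofs, and the quantile array (5) gives the required accuracy with the optimal order of breakpoints. The constraint qualification and the polyhedral form of $\mathcal X$ serve only to produce the point $\mathbf y$ in Lemma 3. Theorem 2 therefore holds for any compact $\mathcal X$ on which some optimal solution is a limit of points with $p>\theta$.

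## Appendix A. Proofs

**Proof of Proposition 2.** We recall the two mixed-binary systems of [6] and read off their cases. For an affine function $f(z)=gz+g^0$, write $f[y,t]=gy+g^0t$. Both systems have $\zeta\in[0,1]$, binary variables $t_j$ and real variables $y_j$, with

$$
\textstyle\sum_jt_j=1,\qquad z=\sum_jy_j,\qquad \underline z\,t_1\le y_1\le\check z_{-L}t_1 .
$$

The outer system has $j\in[3]$ and weights $\alpha_0,\dots,\alpha_L\ge0$ supported on at most two consecutive indices. Its remaining constraints are

$$
\begin{gathered}
\textstyle (t_2,y_2)=\sum_i\alpha_i\,(1,\check z_{-i}),\qquad 0\le y_3\le\bar z\,t_3,\\
\textstyle \zeta\le\Phi(\check z_{-L})t_1+\sum_i\alpha_i\Phi(\check z_{-i})+t_3,\\
\zeta\le\Phi(\check z_{-L})t_1+t_2+T_i[y_3,t_3]\qquad(0\le i\le R).
\end{gathered}
$$

If $t_j=1$, the other components of $\mathbf y$ vanish and $z=y_j$. The cases $j=1,2,3$ then say that $\zeta\le\overline\Phi(z)$ with $z$ in $[\underline z,\check z_{-L}]$, $[\check z_{-L},0]$ and $[0,\bar z]$, respectively. Their union is $S^{\rm O}$.

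The inner system has $j\in[4]$, and binary $\alpha_i$ and real $\beta_i$ for $0\le i<L$. With $\Lambda_i$ the secant line of $\Phi$ over $[\check z_{i-1},\check z_i]$, its remaining constraints are

$$
\begin{gathered}
\textstyle (t_2,y_2)=\sum_i(\alpha_i,\beta_i),\qquad \check z_{-i-1}\alpha_i\le\beta_i\le0,\qquad T_{-L}[y_1,t_1]\ge0,\\
0\le y_3\le\check z_Rt_3,\qquad \check z_Rt_4\le y_4\le\bar z\,t_4,\\
\textstyle \zeta\le T_{-L}[y_1,t_1]+\sum_iT_{-i}[\beta_i,\alpha_i]+t_3+\Phi(\check z_R)t_4,\\
\zeta\le t_1+t_2+\Lambda_i[y_3,t_3]+\Phi(\check z_R)t_4\qquad(1\le i\le R).
\end{gathered}
$$

Again $t_j=1$ gives $z=y_j$. By concavity $\Lambda=\min_i\Lambda_i$ on $[0,\check z_R]$, so the cases $j=3,4$ together give the first alternative in the definition of $S^{\rm I}$. For $j=2$, exactly one $\alpha_i$ equals one, which gives the second alternative. The case $j=1$ gives the third, since $T_{-L}(z)\ge0$ already follows from $\zeta\ge0$. ∎

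**Remark.** We have corrected two sign misprints in [6]. The inner tangents are printed there at $\check z_i$ instead of $\check z_{-i}$, and the lower bound on $y_1$ is printed as $-\underline z\,t_1$. Taken literally, the latter only removes the case $t_1=1$. This would not affect $\tau$-accuracy, since the pairs constructed below have $z\ge\check z_{-L}$.

**Proof of Lemma 1.** On a cell $[u,v]$ the density $\phi$ is monotone. The slopes of $\Phi$, of its secant, and of its tangents at $u$ and $v$ therefore all lie between $\phi(u)$ and $\phi(v)$. Each of these three lines meets $\Phi$ at an end of the cell, so it stays within $\Delta(u,v)\le\tau$ of $\Phi$ on the cell.

On each cell, $\overline\Phi$ is at most one of these lines and $\underline\Phi$ is at least one of them. To the left of $\check z_{-L}$, the functions $\underline\Phi,\Phi,\overline\Phi$ take values in $[0,\tau]$. To the right of $\check z_R$, they take values in $[1-\tau,1]$. This proves (4), and with it Definition 1(a) for both sets.

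For Definition 1(b), let $q\in[\tau,1]$. If $q>\Phi(\check z_R)$, take $z=\check z_R$. Then $q-\tau\le1-\tau\le\Phi(z)=\Lambda(z)$, so $(z,q-\tau)$ lies in both sets. Otherwise $z=\Phi^{-1}(q)$ lies in a cell, and $q-\tau=\Phi(z)-\tau$. This number is at most $\overline\Phi(z)$, so $(z,q-\tau)\in S^{\rm O}$. It is also at most the value at $z$ of each of the cell's three lines, so $(z,q-\tau)\in S^{\rm I}$. ∎

**Proof of Theorem 1.** We check the hypotheses of Lemma 1. Each tail has probability $1/(2N^2)\le\tau$. By symmetry, it remains to bound $\Delta$ on a cell $[u,v]$ with $v\le0$. The ratio

$$
\frac{\Phi(z)}{\phi(z)}=\int_0^\infty e^{zs-s^2/2}\,ds
$$

increases with $z$, so $\phi(v)/\phi(u)\le\Phi(v)/\Phi(u)$. Since $\phi$ increases on the cell, also $(v-u)\phi(u)\le\Phi(v)-\Phi(u)$. Hence

$$
\Delta(u,v)=(v-u)\,\phi(u)\left(\frac{\phi(v)}{\phi(u)}-1\right)\le\frac{\big(\Phi(v)-\Phi(u)\big)^2}{\Phi(u)} .
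$$

By (5), $\Phi(u)=j^2/(2N^2)$ and $\Phi(v)=(j+1)^2/(2N^2)$ for some integer $j\ge1$. The right-hand side is therefore $(2+1/j)^2/(2N^2)\le9/(2N^2)\le\tau$. ∎

**Remark.** In [6, Theorem 1] the extreme breakpoints are prescribed, subject to the tail conditions of Lemma 1. To obtain (4) in that setting, use these two points together with the points of (5) between them. A new cell that lies inside an old one still has $\Delta\le\tau$. On any other cell, $\underline\Phi,\Phi,\overline\Phi$ all take values in $[0,\tau]$, or all in $[1-\tau,1]$. Thus $3\sqrt{2/\tau}+3$ breakpoints suffice for any prescribed ends.
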